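# Exact Sampling under Expectation Constraints via Iterative Dualization

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider sampling from the distribution that is closest to a reference, in KL divergence, among all distributions that satisfy given expectation constraints. The solution is an exponential tilt of the reference by an unknown dual variable. Existing samplers estimate this variable, and their cost grows polynomially in the inverse accuracy $1/\epsilon$. We show that an accurate estimate is unnecessary. Given bounded constraint functions and samplers for tilts with known dual variables, we draw an *exact* sample from the solution. The expected number of calls is polynomial in the condition number of the dual problem. This holds for equality constraints, and for inequality constraints whose nonzero multipliers exceed a known margin. Without a margin, we prove that the optimal expected number of calls for total variation error $\epsilon$ is $\Theta(1/\epsilon)$. These results determine how the oracle cost of constrained sampling depends on the accuracy. Under a margin and a log-Sobolev inequality, they give a constrained sampler whose gradient complexity is polylogarithmic in $1/\epsilon$.

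## 1 Introduction

Many sampling tasks come with requirements on averages, such as fairness of a Bayesian posterior [6] or attribute frequencies in generated text [17]. The standard target is the information projection of a reference distribution onto the constraints [9]. It is a Gibbs distribution whose potential contains the optimal Lagrange multipliers. These solve equations with intractable expectations, so the target is not known even up to normalization.

Existing methods search for the multipliers while they sample. Liu, Tong and Liu [18] study dual ascent with exact expectations. Chamon, Karimi and Korba [6] introduce primal-dual Langevin Monte Carlo. They prove an averaged KL error of $\tilde O(1/\sqrt T)$ after $T$ steps for convex potentials, and a complexity polynomial in $1/\epsilon$ under a log-Sobolev inequality. Recent work brings the dual search into diffusion models [11]. Unconstrained sampling, in contrast, has cost polylogarithmic in $1/\epsilon$ [7, 8]. The difference looks intrinsic, because estimating a multiplier to accuracy $\epsilon$ takes order $\epsilon^{-2}$ samples.

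The known tools for removing bias do not close this gap. Poisson rejection [4, 7] and Bernoulli races [10] sample from a Gibbs distribution given *bounded* unbiased estimates of its potential. Multilevel randomization [1, 5, 22] gives unbiased estimates of a minimizer, but they are unbounded, and such estimates cannot in general be turned into acceptance probabilities [15]. On a finite space, Bernoulli factory theory [16, 21] shows that exact samplers exist, without a useful bound on their cost. For a single coin, Nacu and Peres [20] show that the cost of a factory is governed by the smoothness of the simulated function. To our knowledge, the following question is open.

> *Can we sample **exactly** under expectation constraints, using polynomially many unconstrained samples?*

We answer it with the dual approach that Zhang, Li, Hounie, Bastani, Ding and Ribeiro [23] developed for aligning language models. Their multi-shot scheme alternates dual descent with Lagrangian maximization. The earlier one-shot scheme [12] solves the dual problem from samples of one fixed reference. The analysis in [23] uses the fact that the dual function is a cumulant generating function: its local curvature turns a nearly optimal dual variable into a nearly optimal distribution. We run the two schemes in sequence. The multi-shot scheme gives a random dual variable, and we sample exactly from the tilt at its *mean*. This tilt is a fixed reference that is surely close to the solution. We then solve the one-shot problem at this reference without bias.

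**Contribution.** Let $\kappa$ be the condition number of the dual problem and $\gamma$ a lower bound on the nonzero inequality multipliers. Cost is the expected number of unconstrained samples.

- We give an exact sampler of cost $O(\kappa^{11}/\gamma^2)$, with $\gamma=1$ for equality constraints (Theorem 2). The cost depends on the sample space and on the number of constraints only through $\kappa$ and $\gamma$.
- Without a margin, we reach error $\epsilon$ at cost $O(\kappa^2/\epsilon+\kappa^3/\sqrt\epsilon)$ (Theorem 1). A lower bound of $\Omega(1/\max(\epsilon,\gamma))$ shows that this rate in $\epsilon$ is optimal, and that exact sampling at bounded cost needs a margin (Theorem 3).
- Under a margin and a log-Sobolev inequality, we reduce the gradient complexity from $\mathrm{poly}(1/\epsilon)$ to $\mathrm{polylog}(1/\epsilon)$ (Corollary 1). The samplers also handle constraints that average over an unknown distribution of contexts (Corollary 2).

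## 2 Preliminaries

Section 2.1 states the problem and the access model. Section 2.2 collects the facts about the dual problem that we need.

### 2.1 Constrained sampling problem

Let $\pi_{\rm ref}$ be a distribution on a standard Borel space $\mathcal Y$. Let $h:\mathcal Y\to\mathbb R^m$ be bounded and scaled so that $\|h(y)\|\le1$. We use the Euclidean norm for vectors and the operator norm for matrices. Given $\mathcal I\subseteq\{1,\dots,m\}$, the target $\pi^\star$ solves

$$
\min_\pi\ D_{\rm KL}(\pi\,\|\,\pi_{\rm ref})\quad\text{subject to}\quad \mathbb E_\pi[h_i]\ge0\ \ (i\in\mathcal I),\qquad \mathbb E_\pi[h_i]=0\ \ (i\notin\mathcal I).\tag{P-CS}
$$

For $\lambda\in\mathbb R^m$, the dual function and the optimizer of the Lagrangian are

$$
D(\lambda):=\log\mathbb E_{\pi_{\rm ref}}\big[e^{\lambda^\top h}\big],\qquad \pi_\lambda(dy):=e^{\lambda^\top h(y)-D(\lambda)}\,\pi_{\rm ref}(dy).
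$$

Let $\lambda^\star$ minimize $D$ over the cone $\mathcal C:=\{\lambda:\lambda_i\ge0\text{ for }i\in\mathcal I\}$. The optimality conditions say that $\pi_{\lambda^\star}$ is feasible and that $(\lambda^\star)^\top\mathbb E_{\pi_{\lambda^\star}}[h]=0$. The identity

$$
D_{\rm KL}(\pi\|\pi_{\rm ref})=D_{\rm KL}(\pi\|\pi_{\lambda^\star})+(\lambda^\star)^\top\mathbb E_\pi[h]-D(\lambda^\star)
$$

then gives $\pi^\star=\pi_{\lambda^\star}$.

**Assumption 1 (Quadratic growth of dual function).** There are known constants $R>0$ and $\kappa\ge1$ such that a minimizer $\lambda^\star$ exists with $\|\lambda^\star\|<R$, and

$$
D(\lambda)-D(\lambda^\star)\ \ge\ \|\lambda-\lambda^\star\|^2/\kappa\qquad\text{for all }\lambda\in\Omega:=\{\lambda\in\mathcal C:\|\lambda\|\le R\}.
$$

An *oracle call* at a chosen $\lambda\in\Omega$ returns a fresh sample $y\sim\pi_\lambda$ and the value $h(y)$. This is our only access to $\pi_{\rm ref}$. The *cost* of a procedure is its expected number of calls. As usual in exact simulation, we allow real arithmetic and uniform random numbers.

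### 2.2 Dual function and dual descent

**Lemma 1 (Regularity of dual function).**

1. The first three derivatives of $D$ at $\lambda$ are the mean, the covariance and the third central moment of $h$ under $\pi_\lambda$. Moreover, $\|\nabla D\|\le1$, $0\preceq\nabla^2D\preceq I$, and $\nabla^2D$ is $2$-Lipschitz.
2. If $\|\lambda^\star\|<R$ and $\nabla^2D(\lambda^\star)\succeq\sigma I$ with $\sigma>0$, then Assumption 1 holds with $\kappa=(2+4R)/\sigma$.
3. Under Assumption 1, every $\lambda\in\Omega$ satisfies $\|\lambda-\lambda^\star\|\le\kappa$. In particular, $\|\lambda^\star\|\le\kappa$ and $\|\lambda\|\le2\kappa$.

Appendix A.1 contains the proof. By part 2, Assumption 1 follows from the positive curvature at $\lambda^\star$ assumed in [23]. It holds for some $R$ and $\kappa$ whenever $\lambda^\star$ exists and no nontrivial linear combination of the $h_i$ is almost surely constant.

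With one sample per step, the multi-shot iteration reads

$$
\lambda(1)=0,\qquad y_t\sim\pi_{\lambda(t)},\qquad \lambda(t+1)=\mathrm{Proj}_\Omega\Big(\lambda(t)-\frac\kappa t\,h(y_t)\Big).\tag{1}
$$

**Lemma 2 (Dual gap).** Under Assumption 1, $\big(\mathbb E\|\lambda(t)-\lambda^\star\|^4\big)^{1/4}\le3\kappa/\sqrt t$ for all $t\ge1$.

Bounds of this kind are standard [3]; a proof is in Appendix A.2. Sampling from $\pi_{\lambda(t)}$ therefore gives error $\epsilon$ at cost $O(\kappa^2/\epsilon^2)$. This is the baseline that we improve. We write $n_k:=4^k\lceil9\kappa^2\rceil$, so that $\lambda(n_k)$ is within $2^{-k}$ of $\lambda^\star$ in $L^4$.

## 3 Method and Complexity Analysis

Section 3.1 reduces sampling to finding a bounded random dual variable with the right mean. Sections 3.2 and 3.3 construct such variables, first with small bias and then with none. Section 3.4 gives the lower bound, and Section 3.5 gives two consequences.

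### 3.1 Sampling at the mean of a dual variable

Suppose that we can generate independent copies of a random vector $\Lambda$ with $\|\Lambda\|\le K$. Suppose also that we can generate *pilots*. A pilot is a pair $(\Lambda_0,y)$ with $\|\Lambda_0\|\le K$ such that $y\sim\pi_{c+\Lambda_0}$ given $\Lambda_0$. The vector $c$ is fixed and need not be known.

**Algorithm 1 (TILT).** Repeat the following round until it accepts.

1. Draw a pilot $(\Lambda_0,y)$, a count $J\sim\mathrm{Poisson}(4K)$, and copies $\Lambda_1,\dots,\Lambda_J$ of $\Lambda$.
2. Set $W_j:=\|\Lambda_j-\Lambda_0\|-(\Lambda_j-\Lambda_0)^\top h(y)$, which lies in $[0,4K]$.
3. Accept and return $y$ with probability $\prod_{j=1}^J\big(1-W_j/(4K)\big)$.

**Lemma 3 (Tilting at a mean).** The output of TILT has law $\pi_{c+\mathbb E\Lambda}$. Let $v:=\mathbb E\|\Lambda-\Lambda_0\|$ for independent $\Lambda$ and $\Lambda_0$. In expectation, TILT uses at most $e^{2v}$ pilots and $4Ke^{2v}$ copies of $\Lambda$.

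The proof is in Appendix B.1. The Poisson product is a classical device [4, 7]. The term $\|\Lambda_j-\Lambda_0\|$ makes $W_j$ nonnegative without depending on $y$. A poor pilot therefore lowers the acceptance rate but does not change the output law.

### 3.2 Approximate sampling without a margin

The number of copies in Lemma 3 is proportional to the almost sure bound on $\Lambda$. We adapt multilevel randomization [1, 5, 22] to control this bound.

**Lemma 4 (Bounded dual estimate).** Under Assumption 1, for every $b\in(0,1]$ we can generate at cost $O(\kappa^2/\sqrt b)$ a random vector $\Lambda$ with

$$
\|\mathbb E\Lambda-\lambda^\star\|\le b,\qquad \mathbb E\|\Lambda-\lambda^\star\|\le4,\qquad \|\Lambda\|\le2\kappa+10/\sqrt b .
$$

**Theorem 1 (Approximate sampling).** Under Assumption 1, for every $\epsilon\in(0,1]$ there is a sampler of cost $O(\kappa^2/\epsilon+\kappa^3/\sqrt\epsilon)$ whose output law $\hat\pi$ satisfies

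$$
\Big|\log\frac{d\hat\pi}{d\pi^\star}\Big|\le\epsilon,\qquad D_{\rm TV}(\hat\pi,\pi^\star)\le\epsilon,\qquad D_{\rm KL}(\hat\pi\|\pi^\star)\le\epsilon^2/8 .
$$

Both results are proved in Appendix B.2. For fixed $\kappa$, a KL error of $\delta$ costs $O(\delta^{-1/2})$ calls, compared with $O(\delta^{-1})$ for the baseline.

### 3.3 Exact sampling

**Assumption 2 (Margin).** There is a known $\gamma\in(0,1]$ such that, for each $i\in\mathcal I$, either $\lambda_i^\star=0$ or $\lambda_i^\star\ge\gamma$.

Every instance satisfies this condition for some $\gamma$, and $\gamma=1$ works if $\mathcal I=\emptyset$. Strict complementarity is not required.

Let $P$ be the coordinate projection onto $\{i: i\notin\mathcal I\text{ or }\lambda_i^\star>0\}$. It is unknown. Then $\lambda^\star$ lies in the range of $P$ and solves the smooth equation $P\nabla D(\lambda)=0$. To solve this equation without bias, we need estimates that are small with probability one. The next lemma produces them from estimates that are small on average.

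**Lemma 5 (Compression).** Let $Y$ take values in a finite-dimensional normed space, with $\|Y\|\le K$. Suppose that $\mathbb E[(\|Y\|-a)_+]\le s/2$ for known $a\ge0$ and $s\in(0,K)$. From at most $1+20K/s$ copies of $Y$ in expectation, we can generate $Y'$ with $\mathbb EY'=\mathbb EY$ and $\|Y'\|\le a+s$.

**Lemma 6 (Active set).** Under Assumptions 1 and 2, we can generate at cost $O(\kappa^4/\gamma^2)$ a matrix $\hat P$ with $\mathbb E\hat P=P$, $\|\hat P\|\le2$ and $\mathbb E\|\hat P-P\|\le1/(8\kappa)$.

The proofs are in Appendices B.3 and B.4. We use these lemmas to build the fixed reference for the one-shot stage. Set $r:=1/(256\kappa)$.

**Lemma 7 (Local model).** Under Assumptions 1 and 2, there is a deterministic vector $\bar\lambda$ in the range of $P$ with the following properties. The matrix $H:=P\nabla^2D(\bar\lambda)P$ satisfies $H\succeq P/\kappa$. Let $B$ be its pseudoinverse and let $u:=P\nabla D(\bar\lambda)$. At cost $O(\kappa^{11}/\gamma^2)$ each, we can generate

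1. an exact sample from $\pi_{\bar\lambda}$;
2. a vector $\hat u$ with $\mathbb E\hat u=u$ and $\|\hat u\|\le r/(8\kappa)$;
3. a matrix $\hat B$ with $\mathbb E\hat B=B$ and $\|\hat B\|\le4\kappa$.

Appendix B.5 contains the proof. The algorithm never learns $\bar\lambda$. By Taylor's formula,

$$
\nabla D(\bar\lambda+\delta)=\nabla D(\bar\lambda)+\nabla^2D(\bar\lambda)\delta+\rho(\delta),\qquad \rho(\delta):=\int_0^1(1-\tau)\,\nabla^3D(\bar\lambda+\tau\delta)[\delta,\delta]\,d\tau.\tag{2}
$$

The missing correction $\delta=\lambda^\star-\bar\lambda$ thus solves $\delta=-B(u+\rho(\delta))$. Algorithm 2 replaces each factor in this equation by an independent unbiased estimate, and obtains the estimates of $\delta$ by calling itself. This follows the tradition of branching representations of nonlinear equations [19] and recursive perfect simulation [14].

**Algorithm 2 (CORRECT).**

1. Draw $\hat u$ and $\hat B$ independently, and set $V:=0$.
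2. With probability $1/8$, do the following.
   - Draw $\tau\in[0,1]$ with density $2(1-\tau)$.
   - Obtain $\Delta'$ and $\Delta''$ from two calls to CORRECT.
   - Obtain $y_0,y_1,y_2,y_3$ from four runs of TILT with $K=r$. Each pilot is $(0,y)$ with $y\sim\pi_{\bar\lambda}$. Each copy of $\Lambda$ is $\tau$ times the output of a new call to CORRECT.
   - With $g_j:=h(y_0)-h(y_j)$, set $V:=4\,(g_2^\top\Delta')(g_3^\top\Delta'')\,g_1$.
3. Return $\Delta:=-\hat B(\hat u+V)$.

**Lemma 8 (Unbiased correction).** Under Assumptions 1 and 2, CORRECT halts almost surely and has cost $O(\kappa^{11}/\gamma^2)$. Its output satisfies $\|\Delta\|\le r$ and $\mathbb E\Delta=\lambda^\star-\bar\lambda$.

**Theorem 2 (Exact sampling).** Under Assumptions 1 and 2, there is a sampler of cost $O(\kappa^{11}/\gamma^2)$ whose output law is exactly $\pi^\star$. Under Assumption 1 alone, there is a sampler that halts almost surely and whose output law is exactly $\pi^\star$.

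Appendices B.6 and B.7 contain the proofs. The first sampler is one more run of TILT, with $\Lambda=\Delta$ and pilots from $\pi_{\bar\lambda}$. Its output law has no constraint violation and no optimality gap, although finitely many samples do not in general determine $\lambda^\star$.

### 3.4 Optimality of the dependence on accuracy

**Theorem 3 (Lower bound).** Let $\epsilon,\gamma\ge0$ satisfy $a:=\max(\gamma,20\epsilon)\in(0,1/2]$. Consider the instances with one inequality constraint that satisfy Assumption 1 with $R=1$ and $\kappa=12$, and that have $\lambda^\star=0$ or $\lambda^\star\ge\gamma$. Any sampler with total variation error at most $\epsilon$ on all these instances has cost at least $1/(4a)$ on one of them. That instance does not depend on $\epsilon$, $\gamma$ or the sampler.

The proof is in Appendix B.8. With $\gamma=0$, Theorems 1 and 3 show that the optimal cost without a margin is $\Theta(1/\epsilon)$. With $\epsilon=0$ and $\gamma\to0$, Theorem 3 shows that a sampler that is exact on all instances has infinite cost on one of them. The second part of Theorem 2 therefore cannot be strengthened to a finite expected cost.

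### 3.5 Inexact oracles and contexts

**Corollary 1 (High-accuracy sampling).** Under Assumptions 1 and 2, let $N=O(\kappa^{11}/\gamma^2)$ be the cost bound in Theorem 2. Suppose that each $\pi_\lambda$ with $\lambda\in\Omega$ can be sampled to total variation error $\delta$ with $C(\delta)$ queries in expectation. Then $\pi^\star$ can be sampled to total variation error $\epsilon$ with $2N\,C(\epsilon/(2N))$ queries in expectation.

For example, let $\mathcal Y=\mathbb R^d$. Suppose that every $\pi_\lambda$ with $\lambda\in\Omega$ has a $\beta$-smooth potential and satisfies a log-Sobolev inequality with constant $C_{\rm LSI}$. The proximal sampler gives $C(\delta)=\tilde O(C_{\rm LSI}\beta\sqrt d)$ gradient queries [7, Theorem 3.4]. Here $\tilde O$ hides factors polylogarithmic in $1/\delta$, the problem parameters and the quality of the initialization. Constrained sampling then takes

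$$
\tilde O\big(\kappa^{11}\gamma^{-2}\,C_{\rm LSI}\,\beta\sqrt d\big)
$$

gradient queries, which is polylogarithmic in $1/\epsilon$. This also covers equality constraints, which the log-Sobolev analysis in [6] excludes.

Next let the reference $\pi_{\rm ref}(\cdot\,|\,x)$ and the function $h(x,y)$, with $\|h\|\le1$, depend on a context $x\sim\mathcal D$. Average the objective and the constraints of (P-CS) over $x$. The dual function becomes

$$
D(\lambda)=\mathbb E_x\log\mathbb E_{y\sim\pi_{\rm ref}(\cdot|x)}\big[e^{\lambda^\top h(x,y)}\big].
$$

An oracle call now draws either a context from $\mathcal D$ or a sample from $\pi_\lambda(\cdot\,|\,x)$.

**Corollary 2 (Contexts).** With the assumptions imposed on this $D$, Theorems 1 and 2 hold for sampling from $\pi_{\lambda^\star}(\cdot\,|\,x)$ at any given context $x$.

Both corollaries are proved in Appendix B.9. After the reward is absorbed into the reference, $\pi_{\lambda^\star}(\cdot\,|\,x)$ is the ideal policy that [23] uses as a benchmark for trained models. Given exact tilts and a margin, one can follow it exactly after seeing finitely many prompts on average per response.

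## 4 Conclusion

We have shown that sampling under expectation constraints is easier than estimating the multipliers that define the target. With equality constraints, or inequality constraints with a margin, polynomially many unconstrained samples give one exact constrained sample. Without a margin, the optimal cost is $\Theta(1/\epsilon)$.

**Limitations**: We require bounded constraint functions and valid constants $R$, $\kappa$ and $\gamma$; the convex analysis in [6] needs neither boundedness nor quadratic growth. Costs are expectations. The lower bound concerns the oracle model and does not cover algorithms that evaluate densities. The dependence on the margin lies between $1/\gamma$ and $1/\gamma^2$. We have not optimized the constants or the power of $\kappa$, and we report no experiments.

**Broader impacts**: An exact sampler separates the error of an algorithm from the error of a model. It could serve as a reference when auditing faster methods that enforce fairness or safety requirements.

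# Supplementary Materials

Every subroutine call uses fresh randomness, and the decision to make a call precedes the call. By Wald's identity, the total cost of a subroutine is therefore at most its expected number of calls times its cost per call. We use this throughout.

## A Proofs in Section 2

### A.1 Proof of Lemma 1

Since $h$ is bounded, we may differentiate under the expectation, and the derivatives of $D$ are the cumulants of $h$. The bounds on the mean and covariance follow from $\|h\|\le1$. For a unit vector $w$ we have $|w^\top(h-\mathbb E_{\pi_\lambda}h)|\le2$, so

$$
|\nabla^3D(\lambda)[w,w,w]|\le2\,w^\top\nabla^2D(\lambda)w.\tag{3}
$$

For three different unit vectors, we bound one factor by $2$ and apply Cauchy–Schwarz to the other two. This gives $\|\nabla^3D\|\le2$ and proves part 1.

Part 2 is the self-concordance argument of [2]. Write $\lambda=\lambda^\star+dw\in\Omega$ with $\|w\|=1$ and $0<d\le2R$, and let $\phi(t):=D(\lambda^\star+tw)$. Optimality gives $\phi'(0)\ge0$, and (3) gives $\phi''(t)\ge\sigma e^{-2t}$. We integrate twice and use $e^{-z}+z-1\ge z^2/(2+z)$ for $z\ge0$:

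$$
\phi(d)-\phi(0)\ \ge\ \frac\sigma4\big(e^{-2d}+2d-1\big)\ \ge\ \frac{\sigma d^2}{2+2d}\ \ge\ \frac{\sigma d^2}{2+4R}.
$$

For part 3, convexity and Assumption 1 give, for $\lambda\in\Omega$,

$$
\|\lambda-\lambda^\star\|^2/\kappa\ \le\ \nabla D(\lambda)^\top(\lambda-\lambda^\star)\ \le\ \|\lambda-\lambda^\star\|.\tag{4}
$$

Hence $\|\lambda-\lambda^\star\|\le\kappa$. The remaining claims follow from $0\in\Omega$. ∎

### A.2 Proof of Lemma 2

Let $d_t:=\|\lambda(t)-\lambda^\star\|$, $\eta:=\kappa/t$ and $\xi:=h(y_t)^\top(\lambda(t)-\lambda^\star)$. Then $|\xi|\le d_t$, and (4) gives $\mathbb E[\xi\,|\,\lambda(t)]\ge d_t^2/\kappa$. Projection is nonexpansive, so $d_{t+1}^2\le d_t^2-2\eta\xi+\eta^2$. Squaring gives

$$
d_{t+1}^4\le d_t^4-4\eta\xi d_t^2+10\eta^2d_t^2+2\eta^4 .
$$

Since $10\eta^2d_t^2\le d_t^4/t+25\kappa^4/t^3$, we obtain

$$
\mathbb E\,d_{t+1}^4\le(1-3/t)\,\mathbb E\,d_t^4+27\kappa^4/t^3 .
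$$

We claim that $\mathbb E\,d_t^4\le27\kappa^4/t^2$. This holds for $t\le3$ because $d_t\le\kappa$. For $t\ge3$, the inductive step follows from $(t-2)/t^3\le1/(t+1)^2$. Finally, $27^{1/4}\le3$. ∎

## B Proofs in Section 3

### B.1 Proof of Lemma 3

Let $w(\Lambda_0):=\mathbb E[\,\|\Lambda-\Lambda_0\|\mid\Lambda_0]$. By the generating function of the Poisson law, the acceptance probability given the pilot is

$$
\exp\big(-\mathbb E[W_1\,|\,\Lambda_0,y]\big)=\exp\big((\mathbb E\Lambda-\Lambda_0)^\top h(y)-w(\Lambda_0)\big).
$$

Multiplying by the conditional law of $y$ and averaging over $\Lambda_0$ gives

$$
\Pr(y\in dz,\ \text{accept})=\mathbb E\big[e^{-w(\Lambda_0)-D(c+\Lambda_0)}\big]\;e^{(c+\mathbb E\Lambda)^\top h(z)}\,\pi_{\rm ref}(dz).
$$

This measure is proportional to $\pi_{c+\mathbb E\Lambda}$. The rounds are independent and identically distributed, so the output has that law. Since $\mathbb EW_1\le2v$, Jensen's inequality shows that a round accepts with probability at least $e^{-2v}$. Each round uses one pilot and, on average, $4K$ copies. ∎

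### B.2 Proofs of Lemma 4 and Theorem 1

Define

$$
L:=\lceil\log_2(12/b)\rceil,\qquad s_k:=3\cdot2^{(L-3k)/2},\qquad S:=\sum_{k=1}^Ls_k .
$$

Then $2^{L/2}\le S\le2\cdot2^{L/2}\le10/\sqrt b$. Let $Z_k:=\lambda(n_k)-\lambda(n_{k-1})$. By Lemma 2, its $L^4$ norm is at most $3\cdot2^{-k}$.

Draw $k\in\{1,\dots,L\}$ with probability $s_k/S$, run (1) up to time $n_k$, and return

$$
\Lambda:=\lambda(n_0)+\frac S{s_k}\,Z_k\,\mathbf 1\{\|Z_k\|\le s_k\}.
$$

Then $\|\Lambda\|\le2\kappa+S$ and $\mathbb E\|\Lambda-\lambda^\star\|\le1+\sum_k\mathbb E\|Z_k\|\le4$. Without the indicators, the mean would telescope to $\mathbb E\lambda(n_L)$. Hence

$$
\|\mathbb E\Lambda-\lambda^\star\|\le2^{-L}+\sum_{k=1}^L\frac{\mathbb E\|Z_k\|^4}{s_k^3}\le2^{-L}+3\sum_{k=1}^L2^{(k-3L)/2}\le12\cdot2^{-L}\le b .
$$

The cost is at most $\sum_ks_kn_k/S\le3n_0\sum_{k\le L}2^{k/2}=O(\kappa^2/\sqrt b)$. This proves Lemma 4.

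For Theorem 1, take $b=\epsilon/2$ and run TILT with $c=0$ and $K=2\kappa+10/\sqrt b$. A pilot consists of $\Lambda_0=\lambda(n_0)$ and one oracle call at $\Lambda_0$. Then $v\le5$, so the cost is $O(K\kappa^2/\sqrt b)=O(\kappa^2/\epsilon+\kappa^3/\sqrt\epsilon)$.

The output law is $\hat\pi=\pi_{\mathbb E\Lambda}$. Since $\|h\|\le1$ and $D$ is $1$-Lipschitz, $|\log(d\hat\pi/d\pi^\star)|\le2b=\epsilon$, which also bounds the total variation distance. The KL divergence between two tilts is a Bregman divergence of $D$. It is at most $b^2/2$ because $\nabla^2D\preceq I$. ∎

### B.3 Proof of Lemma 5

We use Huber's linear Bernoulli factory [13]. Let $A>1$ and $\zeta\in(0,1)$ be known, and let a coin have unknown bias $p$ with $Ap\le1-\zeta$. The factory returns a coin of bias exactly $Ap$ after at most $9.5A/\zeta$ flips in expectation.

Write $Y=Y_a+Z$, where $Y_a$ is $Y$ scaled back to norm $a$ if its norm exceeds $a$, and $Y_a=Y$ otherwise. Then $\|Z\|=(\|Y\|-a)_+\le K$. A *flip* draws a copy of $Z$ and shows heads with probability $\|Z\|/K$. Its bias is $p=\mathbb E\|Z\|/K$.

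Run the factory with $A=K/s$ and $\zeta=1/2$, which is valid because $Ap\le1/2$. If it returns tails, set $Z':=0$. If it returns heads, make new flips until one shows heads, and set $Z':=sZ/\|Z\|$ for the copy used in that flip.

If $p=0$, then $Z'=Z=0$ almost surely. Otherwise,

$$
\mathbb EZ'=Ap\cdot s\cdot\frac{\mathbb EZ}{\mathbb E\|Z\|}=\mathbb EZ .
$$

The expected number of flips is at most $19A+Ap\cdot(1/p)=20A$. Return $Y':=Y_a+Z'$, with one more copy used for $Y_a$. ∎

### B.4 Proof of Lemma 6

Let $q:=1/(72\kappa)$, and run (1) up to time $t=\lceil36\kappa^2/(\gamma^2\sqrt q)\rceil$. Let $G$ be the coordinate projection onto $\{i:i\notin\mathcal I\text{ or }\lambda_i(t)\ge\gamma/2\}$. If $\|\lambda(t)-\lambda^\star\|<\gamma/2$, then $G=P$. By Lemma 2 and Markov's inequality, $\Pr(G\ne P)\le q$.

Let $\Sigma:=2G-I$, $\bar\Sigma:=\mathbb E\Sigma$ and $M:=I-\bar\Sigma^2$. The diagonal entries of $\bar\Sigma$ have the signs of those of $2P-I$, and their moduli lie in $[1-2q,1]$. With $c_j:=\binom{2j}{j}4^{-j}\le1$, the binomial series gives

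$$
2P-I=\bar\Sigma\,(I-M)^{-1/2}=\bar\Sigma\sum_{j\ge0}c_jM^j.\tag{5}
$$

For independent copies $\Sigma'$ and $\Sigma''$, the matrix $Y:=I-\Sigma'\Sigma''$ has mean $M$. It satisfies $\|Y\|\le2$ and $\mathbb E\|Y\|\le4q$. Lemma 5 with $a=0$ and $s=8q$ gives $\hat M$ with mean $M$ and $\|\hat M\|\le8q$.

Draw $J\ge1$ with $\Pr(J=j)=2^{-j}$, and return

$$
\hat P:=G+\tfrac12\,\Sigma\;2^Jc_J\,\hat M_1\cdots\hat M_J ,
$$

where the $\hat M_j$ are independent of each other and of $G$. By (5), $\mathbb E\hat P=P$. Also $\|\hat P-G\|\le\frac12(16q)^J\le8q$. Thus $\|\hat P\|\le2$ and $\mathbb E\|\hat P-P\|\le9q=1/(8\kappa)$. The procedure uses $O(1/q)$ copies of $G$ on average, so its cost is $O(\kappa^{7/2}/\gamma^2)$. ∎

### B.5 Proof of Lemma 7

Set $s:=r/(8\kappa)=2^{-11}\kappa^{-2}$ and $b:=s/4$. Take $\Lambda$ from Lemma 4 and define $\bar\lambda:=P\,\mathbb E\Lambda$. Since $P\lambda^\star=\lambda^\star$, we have $\|\bar\lambda-\lambda^\star\|\le b$.

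For $w$ in the range of $P$, the point $\lambda^\star+tw$ lies in $\Omega$ when $|t|$ is small. Assumption 1 therefore gives $P\nabla D(\lambda^\star)=0$ and $P\nabla^2D(\lambda^\star)P\succeq2P/\kappa$. By Lemma 1,

$$
\|u\|\le b,\qquad P/\kappa\ \preceq\ (2/\kappa-2b)P\ \preceq\ H\ \preceq\ P.\tag{6}
$$

*Part 1.* For independent $\hat P$ and $\Lambda$, the vector $\hat P\Lambda$ has mean $\bar\lambda$ and norm at most $K:=4\kappa+20/\sqrt b=O(\kappa)$. Moreover,

$$
\mathbb E\|\hat P\Lambda-\lambda^\star\|\le2\,\mathbb E\|\Lambda-\lambda^\star\|+\|\lambda^\star\|\,\mathbb E\|\hat P-P\|\le9 .
$$

Run TILT on copies of $\hat P\Lambda$, with the pilots of Appendix B.2. Then $v\le10$, and the output has law $\pi_{\bar\lambda}$. This uses $O(\kappa)$ copies, each of cost $O(\kappa^4/\gamma^2)$. One sample from $\pi_{\bar\lambda}$ therefore costs $O(\kappa^5/\gamma^2)$.

*Part 2.* Let $Y$ be the average of $n=\lceil(8/s)^2\rceil$ independent copies of $\hat Ph(y)$, where $y\sim\pi_{\bar\lambda}$ is independent of $\hat P$. Then $\mathbb EY=u$ and $\|Y\|\le2$. By (6), $\mathbb E\|Y\|\le b+2/\sqrt n\le s/2$. Lemma 5 with $a=0$ gives $\hat u$. It uses $O(s^{-3})=O(\kappa^6)$ copies of $y$ and $\hat P$, so its cost is $O(\kappa^{11}/\gamma^2)$.

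*Part 3.* Let $Q:=P-H$. By (6), $\|Q\|\le1-1/\kappa$ and $B=\sum_{j\ge0}Q^jP$. Take independent $y,y'\sim\pi_{\bar\lambda}$ and independent copies $\hat P',\hat P''$ of $\hat P$. The matrix

$$
X:=\tfrac12\,\hat P'\,(h(y)-h(y'))(h(y)-h(y'))^\top\hat P''
$$

has mean $H$ and Frobenius norm at most $8$. The average $\bar X$ of $\lceil(64\kappa)^2\rceil$ copies thus satisfies $\mathbb E\|\bar X-H\|\le1/(8\kappa)$.

Hence $Y:=\hat P-\bar X$ has mean $Q$, with $\|Y\|\le10$ and $\mathbb E\|Y-Q\|\le1/(4\kappa)$. Apply Lemma 5 in the operator norm, with $a=1-1/\kappa$ and with $1/(2\kappa)$ in the role of $s$. This gives $\hat Q$ with mean $Q$ and $\|\hat Q\|\le\theta:=1-1/(2\kappa)$.

Draw $J\ge0$ with $\Pr(J=j)=\theta^j/(2\kappa)$, and return

$$
\hat B:=2\kappa\,\theta^{-J}\,\hat Q_1\cdots\hat Q_J\,\hat P
$$

with independent factors. Then $\mathbb E\hat B=\sum_jQ^jP=B$ and $\|\hat B\|\le4\kappa$. Since $\mathbb EJ\le2\kappa$, this uses $O(\kappa^4)$ copies of $y$ and $\hat P$. ∎

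### B.6 Proof of Lemma 8

*Termination.* A round of TILT with $J=0$ always accepts. For each call to CORRECT, generate in advance the coin of step 2 and, for each of the four runs of TILT, the Poisson counts up to the first zero. By Wald's identity, the counts of one run sum to $4re^{4r}$ on average.

Whatever values the recursive calls return, their number is at most a variable that is determined by the coin and these counts. That variable has mean

$$
\tfrac18\big(2+16re^{4r}\big)<\tfrac12 .
$$

The recursion tree is therefore contained in a Galton–Watson tree of expected size at most $2$, which is almost surely finite. Apart from recursion, each call uses one $\hat u$, one $\hat B$, and $O(1)$ samples from $\pi_{\bar\lambda}$ on average. Lemma 7 gives the cost.

*Boundedness.* We use induction from the leaves. If all recursive outputs of a call have norm at most $r$, then its runs of TILT are valid and $\|V\|\le32r^2$. Hence

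$$
\|\Delta\|\le4\kappa\Big(\frac r{8\kappa}+32r^2\Big)=\frac r2+128\kappa r^2=r .
$$

*Mean.* We now know that $\Delta$ is a well-defined bounded random vector. Let $\bar\delta:=\mathbb E\Delta$. The recursive calls made by the root return independent copies of $\Delta$, and these are independent of the root's other randomness.

Condition on entering step 2 and on $\tau$. By Lemma 3 with $c=\bar\lambda$, the samples $y_0,\dots,y_3$ are independent with law $\pi_{\bar\lambda+\tau\bar\delta}$. They are also independent of $\Delta'$ and $\Delta''$. Given $y_0$, the vectors $g_1,g_2,g_3$ are independent with mean $h(y_0)-\nabla D(\bar\lambda+\tau\bar\delta)$. By Lemma 1, the conditional mean of $V$ is $4\,\nabla^3D(\bar\lambda+\tau\bar\delta)[\bar\delta,\bar\delta]$. Removing the conditioning gives

$$
\mathbb EV=\tfrac18\int_0^12(1-\tau)\cdot4\,\nabla^3D(\bar\lambda+\tau\bar\delta)[\bar\delta,\bar\delta]\,d\tau=\rho(\bar\delta).
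$$

Since $\hat B$ is independent of $\hat u+V$, we obtain $\bar\delta=-B(u+\rho(\bar\delta))$. In particular, $\bar\delta$ lies in the range of $P$. Using $HB=P$ and (2),

$$
P\nabla D(\bar\lambda+\bar\delta)=u+H\bar\delta+P\rho(\bar\delta)=0 .
$$

Thus $\bar\lambda+\bar\delta$ minimizes the convex function $D$ over the range of $P$. By Appendix B.5, $\lambda^\star$ does too, and the restricted Hessian at $\lambda^\star$ is positive definite. The minimizer is therefore unique, and $\bar\lambda+\bar\delta=\lambda^\star$. ∎

### B.7 Proof of Theorem 2

Under both assumptions, run TILT with $c=\bar\lambda$, $K=r$, $\Lambda=\Delta$, and pilots $(0,y)$ with $y\sim\pi_{\bar\lambda}$. By Lemmas 3 and 8, the output law is $\pi_{\bar\lambda+\mathbb E\Delta}=\pi^\star$. Since $v\le r$, this uses $O(1)$ pilots and calls to CORRECT on average.

Under Assumption 1 alone, consider the increments $Z_k$ of Appendix B.2 for all $k\ge1$. They satisfy $\|Z_k\|\le4\kappa$ and $\mathbb E\|Z_k\|\le3\cdot2^{-k}$. Lemma 5 gives $Z_k'$ with the same mean and $\|Z_k'\|\le6\cdot2^{-k}$. Draw $k\ge1$ with probability $2^{-k}$, and set $\Lambda:=\lambda(n_0)+2^kZ_k'$.

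This procedure halts almost surely. Its output satisfies $\|\Lambda\|\le2\kappa+6$ and $\mathbb E\Lambda=\lim_k\mathbb E\lambda(n_k)=\lambda^\star$. TILT with the pilots of Appendix B.2 then halts almost surely and returns a sample from $\pi^\star$. ∎

### B.8 Proof of Theorem 3

Let $\mathcal Y=\{-1,1\}$, $h(y)=y$, $\mathcal I=\{1\}$, and $\pi_{\rm ref}(y)\propto e^{\theta y}$ with $\theta\in\{-a,0,a\}$. Then $\lambda^\star=\max(-\theta,0)\in\{0,a\}$. On $\Omega=[0,1]$ we have $D''\ge\cosh^{-2}(3/2)>1/6$, so all three instances are admissible. The probability $\pi^\star(-1)$ equals $1/2$ for $\theta\in\{-a,0\}$ and $(1-\tanh a)/2$ for $\theta=a$.

A call at $\lambda$ returns $y$ with probability $p_\theta(y)=e^{(\theta+\lambda)y}/(2\cosh(\theta+\lambda))$. Since $(\log\cosh)''\le1$,

$$
\frac{p_a(y)\,p_{-a}(y)}{p_0(y)^2}=\frac{\cosh^2\lambda}{\cosh(\lambda+a)\cosh(\lambda-a)}\ \ge\ e^{-a^2}.
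$$

Let $T$ be the number of calls. Let $\ell_\pm$ be the likelihood ratios of the transcript under $\theta=\pm a$ relative to $\theta=0$. On every finite transcript,

$$
\tfrac12(\ell_++\ell_-)\ \ge\ \sqrt{\ell_+\ell_-}\ \ge\ e^{-Ta^2/2}\ \ge\ 1-Ta^2/2 .
$$

Let $E$ be the event that the sampler halts with output $-1$. Integrating over $E$ under $\theta=0$ gives

$$
\tfrac12\big(\Pr\nolimits_a(E)+\Pr\nolimits_{-a}(E)\big)\ \ge\ \Pr\nolimits_0(E)-\tfrac12a^2\,\mathbb E_0T .
$$

By the accuracy guarantee, the left side is at most $\frac12-\frac14\tanh a+\epsilon$, and $\Pr_0(E)\ge\frac12-\epsilon$. Hence

$$
\mathbb E_0T\ \ge\ \frac{\tanh a-8\epsilon}{2a^2}\ \ge\ \frac1{4a},
$$

because $\tanh a\ge0.9a$ on $[0,1/2]$ and $8\epsilon\le0.4a$. ∎

### B.9 Proofs of Corollaries 1 and 2

For Corollary 1, run the exact sampler with each oracle call replaced by an approximate one of error $\delta=\epsilon/(2N)$. Stop with an arbitrary output if more than $2N/\epsilon$ calls are requested. The almost sure bounds in our constructions hold for any oracle answers, so this procedure is well defined.

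Couple the run with an ideal run, using a maximal coupling at each call as long as the transcripts agree. They disagree at some call with probability at most $N\delta=\epsilon/2$. By Markov's inequality, the ideal run exceeds the limit with probability at most $\epsilon/2$. The outputs thus differ with probability at most $\epsilon$. The expected number of calls is at most $N+(2N/\epsilon)(\epsilon/2)=2N$.

For Corollary 2, the derivatives of $D$ are averages over $x$ of conditional cumulants, so the bounds of Lemma 1 are unchanged. Draw a fresh context for each step of (1), and for each sample in part 2 of Appendix B.5. Draw one fresh common context for each pair $y,y'$ in part 3, and for each quadruple $y_0,\dots,y_3$ in CORRECT. All estimates then have the same bounds as before, and their means are the corresponding derivatives of $D$.

The proof of Lemma 3 applies at any fixed context $x$, with the conditional log-partition function in place of $D$, because the laws of $\Lambda_0$ and $\Lambda$ do not depend on $x$. Running the final TILT at the given context proves the claim. ∎
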